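# A SHORT PROOF OF A TIKHONOV REGULARIZATION THEOREM FOR BRÉZIS PSEUDOMONOTONE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Chadli's theorem on the Tikhonov regularization of equilibrium problems in reflexive Banach spaces. The bifunction is Brézis pseudomonotone and the regularizing term is Ky-Fan hemicontinuous. Both are convex in the second argument and upper semicontinuous on polytopes in the first, and they satisfy a coercivity condition expressed by a convex function with bounded level sets. A single limit lemma, which involves only two test points, yields both the solvability of the regularized problems, through Brouwer's theorem, and the subsequential weak convergence of their solutions. Convexity and the boundedness of the level sets are used in the original proof but are not ensured by the printed statement. We show by examples that neither can be omitted.

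**Keywords.** Equilibrium problems; Brézis pseudomonotonicity; Tikhonov regularization; Brouwer's fixed point theorem.

## 1. Introduction

Consider a nonempty closed convex set $K$ in a real reflexive Banach space $X$, and two bifunctions $\Phi,\Psi:K\times K\to\mathbb R$ that vanish on the diagonal. The equilibrium problem for $\Phi$ asks for a point $\bar x\in K$ with

$$\Phi(\bar x,y)\ge 0\quad\text{for all } y\in K. \tag{1.1}$$

Its Tikhonov regularization with parameter $\varepsilon>0$ asks for a point $x_\varepsilon\in K$ with

$$(\mathrm{EP})_\varepsilon\qquad \Phi_\varepsilon(x_\varepsilon,y):=\Phi(x_\varepsilon,y)+\varepsilon\Psi(x_\varepsilon,y)\ge 0\quad\text{for all } y\in K. \tag{1.2}$$

The existence theory for (1.1) goes back to Fan's minimax inequality [1], whose continuity assumption was relaxed by Brézis, Nirenberg and Stampacchia [2]. Gwinner [3] studied regularization for bifunctions that are pseudomonotone in the sense of Brézis [4]. For unbounded sets, Blum and Oettli [5], Konnov and Dyabilkin [6], and Konnov [7] introduced weak coercivity conditions. Related regularization and penalty schemes appear in [8, 9].

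Chadli [10, Theorem 3.5] combined these lines of work. He assumed that $\Phi$ is Brézis pseudomonotone and $\Psi$ is Ky-Fan hemicontinuous, together with the semicontinuity, convexity and coercivity conditions recalled in Section 3. He concluded that $(\mathrm{EP})_\varepsilon$ is solvable and that, along any sequence $\varepsilon_k\to0$, the solutions have a subsequence converging weakly to a solution of (1.1). His argument passes through existence theorems on polytopes, on bounded sets and on unbounded sets. It then uses the sum rule of [11] and ends with a separate limit argument.

In this paper, we prove the theorem directly. The point is that pseudomonotonicity needs the inequality (1.2) at only two test points, and this holds whether $\varepsilon$ is fixed or tends to zero. If $(\mathrm{EP})_\varepsilon$ had no solution, weak compactness would therefore give a *finite* set of test points that rules out every point of a level set. Brouwer's theorem shows that there is no such set. Besides Brouwer's theorem and basic facts on weak topologies, we use one classical lemma on weak closures, whose proof we include. The sources of the individual ideas are given in Remark 3.2.

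We read the printed statement of [10, Theorem 3.5] in the way its proof requires. First, it refers to conditions "(i), (iii) and (iv)" of [10, Theorem 3.4], whereas the proof also invokes the convexity condition (ii). Second, weak coercivity is defined in [10] by the existence of one nonempty bounded level set, and is then asserted to be equivalent, for convex functions, to the boundedness of all level sets. This equivalence fails in infinite dimensions. We assume convexity and the boundedness of all level sets explicitly. Example 3.1 shows that the theorem is false if either is left out.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $\mathrm{cl}^w(S)$ for the weak closure of $S$, and $\mathrm{conv}(A)$ for the convex hull of $A$. Bounded closed convex subsets of $X$ are weakly compact, and bounded sequences in $X$ have weakly convergent subsequences. We use Brouwer's theorem in the following form: a continuous map of the convex hull of a nonempty finite set into itself has a fixed point.

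**Definition 2.1.** [3, 10] A bifunction $F:K\times K\to\mathbb R$ is called

(a) *Ky-Fan hemicontinuous* if $F(\cdot,y)$ is weakly upper semicontinuous for each $y\in K$;

(b) *B-pseudomonotone* if, for every sequence $\{u_n\}\subset K$ with $u_n\rightharpoonup x$ and $\liminf F(u_n,x)\ge0$, one has $\limsup F(u_n,y)\le F(x,y)$ for all $y\in K$.

Clearly (a) implies (b). For $\mu:X\to\mathbb R$ and $\rho\in\mathbb R$, put $K_\rho=\{x\in K:\mu(x)\le\rho\}$.

**Remark 2.1.** Let $\mu$ be convex. In [10], $\mu$ is called weakly coercive if some $K_\gamma$ is nonempty and bounded. Suppose that this holds with $\gamma>\inf_K\mu$, and take $a\in K$ with $\mu(a)<\gamma$. For $\rho>\gamma$ we have
$$a+t(K_\rho-a)\subset K_\gamma,\qquad t=\frac{\gamma-\mu(a)}{\rho-\mu(a)},$$
so every $K_\rho$ is bounded. Thus the two notions of coercivity can differ only when the set of minimizers of $\mu$ on $K$ is the only nonempty bounded level set.

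The next lemma is classical, and it is used without comment in [10]. The argument is that of Whitley [12] and Cohen [13].

**Lemma 2.1.** *If $S\subset X$ is bounded and $x\in\mathrm{cl}^w(S)$, then some sequence in $S$ converges weakly to $x$.*

*Proof.* We may assume that $x=0$. Take $u_1\in S$. Given $u_1,\dots,u_n$, let $E_n$ be their span. Since the unit sphere of $E_n$ is compact, there is a finite subset $\Gamma_n$ of the unit ball of $X^*$ such that $\|v\|\le2\max_{x^*\in\Gamma_n}|\langle x^*,v\rangle|$ for all $v\in E_n$. Choose $u_{n+1}\in S$ with $|\langle x^*,u_{n+1}\rangle|<1/n$ for all $x^*\in\Gamma_1\cup\dots\cup\Gamma_n$.

A weak cluster point $w$ of $\{u_n\}$ is annihilated by every $\Gamma_n$. Hence $\|v\|\le2\|v-w\|$ for all $v\in E:=\bigcup_nE_n$. Also, $w$ lies in the weak closure of the subspace $E$, which is its norm closure. Letting $v\to w$ gives $w=0$. As $\{u_n\}$ lies in a weakly compact ball and has no other weak cluster point, $u_n\rightharpoonup0$. □

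## 3. Existence and Convergence of Regularized Solutions

We keep the standing assumptions on $X$, $K$, $\Phi$ and $\Psi$ from Section 1, and we put $\Phi_0=\Phi$. All passages to the limit are made in the following lemma.

**Lemma 3.1.** *Let $\Phi$ be B-pseudomonotone and $\Psi$ be Ky-Fan hemicontinuous. Let $x,y\in K$, let $\{u_n\}\subset K$ with $u_n\rightharpoonup x$, and let $0\le\varepsilon_n\to\varepsilon\in[0,\infty)$. If*

$$\Phi_{\varepsilon_n}(u_n,x)\ge0\quad\text{and}\quad\Phi_{\varepsilon_n}(u_n,y)\ge0\quad\text{for all } n, \tag{3.1}$$

*then $\Phi_\varepsilon(x,y)\ge0$.*

*Proof.* Ky-Fan hemicontinuity gives

$$\limsup\,\varepsilon_n\Psi(u_n,w)\le\varepsilon\Psi(x,w)\quad\text{for all } w\in K. \tag{3.2}$$

With $w=x$, this and the first inequality in (3.1) give $\liminf\Phi(u_n,x)\ge0$. Hence $\limsup\Phi(u_n,y)\le\Phi(x,y)$. Adding (3.2) with $w=y$, we obtain
$$0\le\limsup\Phi_{\varepsilon_n}(u_n,y)\le\Phi_\varepsilon(x,y).\qquad\square$$

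We now prove the main theorem, which is [10, Theorem 3.5] read as explained in Section 1.

**Theorem 3.1.** *Let $K$ be a nonempty closed convex subset of a real reflexive Banach space $X$, and let $\Phi,\Psi:K\times K\to\mathbb R$ vanish on the diagonal. Assume that*

*(i) $\Phi(\cdot,y)$ and $\Psi(\cdot,y)$ are upper semicontinuous on $\mathrm{conv}(A)$ for every $y\in K$ and every finite $A\subset K$;*

*(ii) $\Phi(x,\cdot)$ and $\Psi(x,\cdot)$ are convex for every $x\in K$;*

*(iii) $\Phi$ is B-pseudomonotone and $\Psi$ is Ky-Fan hemicontinuous;*

*(iv) there are $r\in\mathbb R$ and a lower semicontinuous convex $\mu:X\to\mathbb R$, with all level sets $K_\rho$ bounded, such that every $x\in K\setminus K_r$ admits $z\in K$ with*
$$\mu(z)<\mu(x),\qquad\min\{\Phi(x,z),\Psi(x,z)\}<0,\qquad\max\{\Phi(x,z),\Psi(x,z)\}\le0.$$

*Then the following hold.*

*(a) For every $\varepsilon>0$, problem $(\mathrm{EP})_\varepsilon$ has a solution, and all its solutions lie in $K_r$.*

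*(b) If $0<\varepsilon_k\to0$ and $x_k$ solves $(\mathrm{EP})_{\varepsilon_k}$, then $\{x_k\}$ has a weakly convergent subsequence, and the limit of any such subsequence solves (1.1).*

*Proof.* (a) Put $F=\Phi_\varepsilon$. The point $z$ in (iv) satisfies $F(x,z)<0$, so no solution lies outside $K_r$. Suppose that there is no solution at all. Fix $\rho>r$ such that $D:=K_\rho$ is nonempty. The set $D$ is convex and weakly compact.

*Step 1. For each $x\in D$ there is $y_x\in D$ with $F(x,y_x)<0$.* If $\mu(x)>r$, take the point $z$ from (iv). If $\mu(x)\le r$, pick $y\in K$ with $F(x,y)<0$ and put $y_x=(1-t)x+ty$. For small $t>0$, convexity gives $\mu(y_x)\le(1-t)r+t\mu(y)\le\rho$ and $F(x,y_x)\le tF(x,y)<0$.

*Step 2. There is a finite set $A\subset D$ such that $\min_{a\in A}F(u,a)<0$ for all $u\in D$.* For $x\in D$, let
$$S_x=\{u\in D:\ F(u,x)\ge0\ \text{ and }\ F(u,y_x)\ge0\}.$$
By Lemma 3.1 with $\varepsilon_n=\varepsilon$, no sequence in $S_x$ converges weakly to $x$. So $x\notin\mathrm{cl}^w(S_x)$ by Lemma 2.1. The weakly open sets $X\setminus\mathrm{cl}^w(S_x)$ therefore cover $D$, and finitely many of them suffice. Let $A$ consist of the corresponding points $x$ and $y_x$.

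*Step 3. No such set $A$ exists.* Let $P=\mathrm{conv}(A)\subset D$. For $a\in A$, the set $\{u\in P:F(u,a)\ge0\}$ contains $a$ and is closed by (i). The distance $d_a(u)$ from $u\in P$ to this set is continuous in $u$, and it is positive exactly when $F(u,a)<0$. By Step 2, the formula
$$g(u)=\frac{\sum_{a\in A}d_a(u)\,a}{\sum_{a\in A}d_a(u)}$$
defines a continuous map $g:P\to P$. Brouwer's theorem gives a point $u=g(u)$, and (ii) yields the contradiction
$$0=F(u,g(u))\le\frac{\sum_{a\in A}d_a(u)F(u,a)}{\sum_{a\in A}d_a(u)}<0.$$

(b) By (a), $\{x_k\}$ lies in the bounded set $K_r$, so it has a weakly convergent subsequence. The limit $\bar x$ of any such subsequence lies in $K$. Lemma 3.1 with $\varepsilon=0$ gives $\Phi(\bar x,y)\ge0$ for every $y\in K$. □

The existence result [10, Theorem 3.4], which asks less of $\Psi$, follows from the same proof.

**Theorem 3.2.** *Assume (i), (ii) and (iv) of Theorem 3.1, and let $\Phi$ and $\Psi$ be B-pseudomonotone. Then assertion (a) of Theorem 3.1 holds.*

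*Proof.* In (a), Ky-Fan hemicontinuity served only to derive (3.2) in Lemma 3.1, with $\varepsilon_n=\varepsilon>0$. We derive it as in the usual proof of the sum rule; cf. [11].

We have $\limsup\Phi(u_n,x)\le0$. Otherwise $\Phi(u_n,x)\ge\delta>0$ along a subsequence, and Definition 2.1(b) with $y=x$ gives $\delta\le\Phi(x,x)=0$. By (3.1), it follows that $\liminf\Psi(u_n,x)\ge0$. The B-pseudomonotonicity of $\Psi$ now gives (3.2). □

**Example 3.1.** We show that both adjustments to the printed statement of [10, Theorem 3.5] are needed.

(a) *Convexity cannot be omitted.* Take $X=\mathbb R$, $K=[0,1]$, $\Phi(x,y)=-|x-y|$, $\Psi=0$, $\mu=0$ and $r=0$. Conditions (i), (iii) and (iv) hold, but neither (1.1) nor $(\mathrm{EP})_\varepsilon$ has a solution.

(b) *One nonempty bounded level set is not enough.* Take $X=K=\ell^2$, $Tx=(x_j/j)_{j\ge1}$ and $b=(1/j)_{j\ge1}$. Put
$$\mu(x)=\|Tx\|^2,\qquad f(x)=\|Tx-b\|^2,\qquad\Phi(x,y)=\Psi(x,y)=f(y)-f(x).$$
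The functions $\mu$ and $f$ are convex and continuous, hence weakly lower semicontinuous, so (i)–(iii) hold. The level set $K_0=\{0\}$ is nonempty and bounded. If $\mu(x)>r:=4\|b\|^2$, then $\|Tx-b\|>\|b\|$, so $z=0$ satisfies the three inequalities in (iv).

A solution of (1.1) or of $(\mathrm{EP})_\varepsilon$ would minimize $f(x)=\sum_j(x_j-1)^2/j^2$. The vectors $(1,\dots,1,0,0,\dots)$ show that $\inf f=0$. This value is not attained, because $(1,1,\dots)\notin\ell^2$.

**Remark 3.1.** The intermediate existence theorems of [10] are not needed above, but the same three steps prove them. They concern a single bifunction $F$, upper semicontinuous on polytopes in the first argument, for which the conclusion of Lemma 3.1 is assumed when the inequalities hold on the whole segment $[x,y]$.

For [10, Theorem 3.1], where $K$ is bounded and $F(x,\cdot)$ is quasiconvex, take $D=K$, so that Step 1 is trivial. Define $S_x$ by requiring $F(u,\cdot)\ge0$ on $[x,y_x]$. Step 2 gives a polytope $P\subset D$ that is covered by the relatively open sets $\{u\in P:F(u,a)<0\}$, $a\in P$. Let $A$ index a finite subcover. In Step 3, quasiconvexity gives $F(u,u)<0$, which is again a contradiction.

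For [10, Theorems 3.2 and 3.3], we assume explicit quasiconvexity and bounded level sets, as their proofs do. Only Step 1 needs a further change. Take $z=x$ if $\mu(x)\le r$, and otherwise take $z$ from the coercivity condition of those theorems. Then $z\in D$, and either $F(x,z)<0$, or $F(x,z)=0$ and $\mu(z)<\rho$. In the first case put $y_x=z$. In the second put $y_x=(1-t)z+ty$, where $F(x,y)<0$ and $t>0$ is small.

We close by comparing the proof with earlier work.

**Remark 3.2.** The shortest earlier route to Theorem 3.1 that we know quotes the Brézis–Nirenberg–Stampacchia theorem [2] in its sequential form, stated in [14, Proposition 4.1]. It then adds the sum rule, a truncation, and a limit argument. The quoted theorem carries the main difficulty. Its proof solves an equilibrium problem on every finite-dimensional section by Fan's lemma, and then combines the solutions by a finite intersection argument and Lemma 2.1.

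The proof given here solves no auxiliary equilibrium problem and uses no form of Fan's lemma. Lemma 3.1 does the work of both the sum rule and the limit argument. Unlike [10], the proof also needs no minimization of $\mu$ and no preliminary check that $K_r$ is nonempty.

The individual devices are known, and our contribution is their arrangement. Step 1 is the local-to-global convexity argument of [5, 6, 7]. Step 2 is a covering form of the compactness argument in [2], and finite sets of local deviations play a similar role in the theory of discontinuous games [15]. Step 3 is Browder's partition of unity argument [16]. The use of only the two endpoints to verify the hypothesis of [2] appears, for an operator plus a semicontinuous term, in [14, Corollary 4.2]. The estimates in Lemma 3.1 extend those of the limit argument in [10] to an arbitrary limiting parameter $\varepsilon\ge0$.
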